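# When to Configure the Surface: Tight Round Complexity of RIS-Assisted Over-the-Air Federated Learning with Stateless, Peak-Limited Devices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent cross-layer design for over-the-air federated learning configures a reconfigurable intelligent surface (RIS) at the start of each round, before local training. We determine how far any design with this timing can be improved, and what is gained by configuring the surface after training. We consider $m$ stateless devices with a per-round energy cap, an $N$-element RIS, symmetric Rayleigh fading, and smooth non-convex objectives in high dimension. Each device computes at most $\tau$ stochastic gradients of variance $\sigma^2$ per round, and sampling noise dominates data heterogeneity. Let $k=m\tau\epsilon^2/\sigma^2$ and let $\gamma$ be the per-element SNR. For smoothness $L$, initial gap $\Delta$ and small $\epsilon$, reaching an $\epsilon$-stationary point takes $\Theta\big(L\Delta\epsilon^{-2}(1+1/k+1/\Gamma)\big)$ rounds. Here $\Gamma=\gamma k(1+k)N(N+m)/m$ if the RIS is configured before training, and $\Gamma=\gamma kN(N+k)$ if it is configured afterwards. At low SNR, the later timing saves a factor of up to $\min\{m,N\}$ in rounds, and no more. The lower bounds allow arbitrary coding and perfect channel knowledge. The matching algorithm is analog and uses imperfect channel estimates. We also obtain the tight rate for personal RISs without cross-reflections.

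## I. Introduction

In over-the-air federated learning (OTA-FL), devices transmit simultaneously and the wireless channel adds their updates. A reconfigurable intelligent surface (RIS) can strengthen these links, but the devices must share its gain. The design must therefore decide which devices the surface should favor, and when to make that decision.

In [1], Mao and Yener combine RIS phase design with power control and adaptive local steps, building on the scheme of [2] for instantaneous power constraints. Their surface is configured at the start of a round, for the device that took the most local steps in the previous round. They prove a convergence upper bound under imperfect channel state information (CSI), and they propose personal RISs as an alternative to a shared one. In [3], devices upload gradient statistics to normalize their transmissions through an RIS. In [4], update norms guide device scheduling without an RIS. Reference [5] compares centralized and distributed surfaces in terms of capacity. These works do not determine the best convergence rate that an RIS-assisted system can attain.

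Lower bounds are known in related models. References [6], [7] treat convex optimization over Gaussian point-to-point and multiple access channels. References [8], [9] settle the oracle complexity of non-convex optimization without a channel. In [10], [11], these constructions are extended to prescribed classes of compressors. We know of no published converse for non-convex learning over a channel that the protocol can itself reconfigure.

This paper studies the order of operations in [1]. Under a variance bound, the useful information in a round may lie in a few large updates. A surface configured before training cannot know which devices will hold them. Our contributions, all in the model of Section II and the regime (5) below, are as follows.

- We give an algorithm that configures the RIS after training, from reports of $O(\log\log(G/\epsilon))$ bits per device, where $G$ bounds the stochastic gradients. Imperfect CSI costs it only a constant factor.
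- We prove lower bounds for both timings in high dimension. They cover arbitrary local algorithms, codes, phase designs and server rules, and they match our upper bounds up to universal constants.
- We show that the later timing multiplies the effective SNR by $\Theta(1+\min\{m,N\}/(1+k))$. Short messages from earlier rounds, such as step counts, cannot replace it.
- We find the tight rate for personal RISs. We also give a converse under the expected power constraint written in [1].

Section II gives the model and Section III the algorithm. Section IV states the main results, Section V extends them, and Section VI concludes. The longer proofs are in Appendices A–C. Throughout, $c$ and $C$ denote positive universal constants, which we do not optimize.

## II. System Model

### A. Federated Learning Model

A parameter server (PS) and an even number $m$ of devices minimize
$$F(w)=\frac1m\sum_{i=1}^mF_i(w),\qquad w\in\mathbb R^q,\qquad F(0)-\inf F\le\Delta .$$
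Device $i$ accesses $F_i$ through a stochastic oracle $g_i(w,\xi)$, with a fresh independent sample $\xi$ for each query. As in [9], the oracle is specified only by its moments and need not be the gradient of a sample loss.

Before round $t$, the PS names a model $w_t$. A protocol *succeeds in $T$ rounds* if, on every admissible instance,
$$\min_{0\le t<T}\mathbb E\|\nabla F(w_t)\|^2\le\epsilon^2. \tag{1}$$

### B. RIS-Assisted Communication Model

The downlink is error-free. In round $t$, the PS receives
$$y_t=\sum_{i=1}^m h_t^i x_t^i+z_t\in\mathbb C^q,\qquad z_t\sim\mathcal{CN}(0,\sigma_c^2I).$$
Omitting the round index, the channels are
$$h^i=d^i+\sum_{n=1}^Na_n^ib_n\theta_n,\qquad|\theta_n|=1. \tag{2}$$
The device–RIS coefficients $a_n^i$ and the RIS–PS coefficients $b_n$ are $\mathcal{CN}(0,1)$. The direct links $d^i$ are centered complex Gaussians of variance at most one. All coefficients are independent and are redrawn in every round. We impose the per-round cap of [2] and define the per-element SNR:
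$$\|x_t^i\|^2\le P,\qquad\gamma=\frac{P}{q\sigma_c^2}. \tag{3}$$

Each hop is estimated separately, with a Gaussian error whose variance is at most that of the hop. After normalizing the estimates,
$$a_n^i=\alpha\hat a_n^i+\sqrt{1-\alpha^2}\,\tilde a_n^i,\qquad b_n=\alpha\hat b_n+\sqrt{1-\alpha^2}\,\tilde b_n,$$
where $\alpha^2\in[1/2,1]$ is known and all variables with hats or tildes are independent $\mathcal{CN}(0,1)$. Our algorithm sees only the estimates. The lower bounds allow perfect CSI.

### C. Protocols

All parties know the *record*. It contains common randomness, the CSI up to the current round, and all received signals and reports so far. A round has three steps.

1. Each device makes at most $\tau$ adaptive oracle queries at arbitrary points.
2. Each device adds a noiseless report of $B$ bits to the record.
3. Each device transmits a signal.

Devices are *stateless*. Their actions are arbitrary functions of the record, fresh private randomness, and their own oracle answers in the current round. The model $w_t$ and the phases $\theta_t$ are arbitrary functions of the record.

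The timing is **early** if $\theta_t$ is chosen before step 1, and **late** if it is chosen after step 2. The global training procedure of [1], with at most $\tau$ local steps, is stateless and has early timing.

## III. Joint Communication and Learning Design

Set $k=m\tau\epsilon^2/\sigma^2$ and $\kappa=\max\{1,k/200\}$.

### A. Power Control

Device $i$ averages $\tau$ stochastic gradients at $w_t$ to obtain $g_i$. Let $\bar r$ be the smallest number of the form $2^l\epsilon$ that is at least $8G^2/\epsilon$. The device reports the smallest $r_i\in\{\epsilon,2\epsilon,4\epsilon,\dots,\bar r\}$ with $r_i\ge\min\{\|g_i\|,\bar r\}$. This takes
$$B_0=\lceil\log_2(5+2\log_2(G/\epsilon))\rceil$$
bits. Given $r=(r_1,\dots,r_m)$, the device clips $g_i$ to norm at most
$$\tilde r_i=\min\{r_i,\ \|r\|/\sqrt\kappa\}.$$
We call the result $\tilde g_i$. Balancing clipping bias against noise is standard; see, for example, [12].

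### B. Phase Design

Let $\nu=r/\|r\|$ for late timing and $\nu=m^{-1/2}(1,\dots,1)$ for early timing. The RIS is co-phased to the combined channel $a_\nu=\sum_i\nu_i\hat a^i\in\mathbb C^N$:
$$\theta_n=\frac{\overline{a_{\nu,n}\hat b_n}}{|a_{\nu,n}\hat b_n|}. \tag{4}$$
Define $M=\sum_n|a_{\nu,n}\hat b_n|$ and, for $X\sim\mathcal{CN}(0,1)$,
$$\hat h^i=\sum_n\hat a_n^i\hat b_n\theta_n,\qquad \varphi_i=\frac{\overline{\hat h^i}}{|\hat h^i|},\qquad \mu_i=\mathbb E_X\Big|\nu_iM+\|\hat b\|\sqrt{1-\nu_i^2}\,X\Big|.$$
Each device corrects only the phase of its channel, as in [13], and divides by the mean gain $\mu_i$.

**Algorithm 1.** Start from $w_0=0$. In each round:

1. Devices compute $g_i$, report $r_i$, and form $\tilde g_i$.
2. The PS sets $\theta$ by (4). For early timing, it does so before step 1.
3. If $M<N/32$ or $\|a_\nu\|^2+\|\hat b\|^2>8N$, the round is skipped and $w_{t+1}=w_t$.
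4. Otherwise, with $\beta=\min_i\mu_i/\tilde r_i$, device $i$ sends $x^i=\sqrt P\,\varphi_i\beta\tilde g_i/\mu_i$.
5. The PS sets $\hat g=\operatorname{Re}y/(\alpha^2\sqrt P\,\beta m)$ and $w_{t+1}=w_t-\eta\hat g$.

The choice of $\beta$ ensures (3). The phase design is in closed form and takes $O(mN)$ operations.

## IV. Convergence Analysis

The following assumptions hold for all $i$ and $w$. The first three are those of [1].

**Assumption 1.** $\nabla F_i$ is $L$-Lipschitz.

**Assumption 2.** $\mathbb E g_i(w,\xi)=\nabla F_i(w)$ and $\mathbb E\|g_i(w,\xi)-\nabla F_i(w)\|^2\le\sigma^2$.

**Assumption 3.** $\mathbb E\|g_i(w,\xi)\|^2\le G^2$.

**Assumption 4.** $\|\nabla F_i(w)\|\le\zeta+2\|\nabla F(w)\|$.

Assumption 4 only shrinks the class of instances, so our lower bounds also hold without it. For a small universal constant $c_\star\le1$, we work in the regime
$$\epsilon\le c_\star\min\{\zeta,\sqrt{L\Delta}\},\qquad\zeta^2\le\sigma^2/\tau,\qquad G^2\ge\sigma^2+L\Delta. \tag{5}$$
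The middle condition says that sampling noise still dominates heterogeneity after $\tau$ steps. Note that (5) implies $k\le m$. Define
$$T_\Gamma=\frac{L\Delta}{\epsilon^2}\Big(\underbrace{1}_{\text{optimization}}+\underbrace{1/k}_{\text{sampling}}+\underbrace{1/\Gamma}_{\text{channel}}\Big),$$
$$\Gamma_{\rm late}=\gamma kN(N+k),\qquad\Gamma_{\rm early}=\gamma k(1+k)\frac{N(N+m)}{m}.$$

**Theorem 1 (Achievability).** Let Assumptions 1–4 and (5) hold. Fix either timing and the corresponding $\Gamma$. In every dimension, Algorithm 1 with $\eta=c/(L(1+1/k+1/\Gamma))$ succeeds in $O(T_\Gamma)$ rounds.

*Proof.* See Appendix A. ∎

**Theorem 2 (Converse).** Let (5) hold. Fix either timing and the corresponding $\Gamma$, and suppose that
$$q\ge Cm\tau T_\Gamma\log(m\tau T_\Gamma),\qquad q\ge kB/\Gamma. \tag{6}$$
Every protocol with that timing which obeys (3) and succeeds under Assumptions 1–4 needs at least $cT_\Gamma$ rounds, even with perfect CSI.

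The converse follows from a statement that involves neither a power constraint nor a fading law. On a suitable instance, only a random set of about $k$ devices has anything new to say in each round.

**Proposition 1.** Let (5) hold, and let $q\ge Cm\tau\bar T\log(m\tau\bar T)$ with $\bar T=\max\{T,L\Delta/\epsilon^2\}$. There are a random instance satisfying Assumptions 1–4 and random sets $S_t\subseteq[m]$ with the following properties.

(i) Whether $i\in S_t$ is determined by the samples of device $i$ in round $t$. These events have a common probability $p_\tau\le Ck/m$. They are independent of each other, the instance, the channels and earlier rounds.

(ii) Every protocol of Section II-C that succeeds in $T$ rounds satisfies
$$\sum_{t<T}\mathbb E\min\{1,W_t\}\ge\frac{cL\Delta}{\epsilon^2},\qquad W_t=\frac{\big(\sum_{i\in S_t}|h_t^i|\,\|x_t^i\|\big)^2}{q\sigma_c^2}+\frac{B|S_t|}{q}.$$

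*Proof.* See Appendices B and C. ∎

*Proof of Theorem 2.* We may assume $T\le T_\Gamma$, so Proposition 1 applies. Write $S=S_t$. Then $\mathbb E|S|\le Ck$ and $\mathbb E|S|^2\le Ck(1+k)$.

An $n\times N$ standard Gaussian matrix has expected squared operator norm at most $C(n+N)$ [14, Thm. 4.4.5]. The vector $(b_n\theta_n)_n$ has norm $\|b\|$ for every $\theta$. Hence, for any fixed set $I$ of devices,
$$\mathbb E\sup_\theta\sum_{i\in I}|h^i|^2\le CN(N+|I|). \tag{7}$$
For late timing, Cauchy–Schwarz and (7) give
$$\mathbb E\Big(\sum_{i\in S}|h^i|\Big)^2\le CN\,\mathbb E\big[|S|(N+|S|)\big]\le CNk(N+k).$$
For early timing, $S$ is also independent of $\theta_t$, so
$$\mathbb E\Big(\sum_{i\in S}|h^i|\Big)^2\le(p_\tau+mp_\tau^2)\,\mathbb E\sum_{i=1}^m|h^i|^2\le Ck(1+k)\frac{N(N+m)}m .$$
In both cases $\mathbb EW_t\le C(\Gamma+kB/q)\le C\Gamma$. Moreover, $W_t=0$ when $S$ is empty. Thus $\mathbb E\min\{1,W_t\}\le C\min\{1,k,\Gamma\}$, and Proposition 1 gives $T\ge cT_\Gamma$. ∎

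**Corollary 1.** Under (3), (5) and (6), with $B\ge B_0$, the minimax number of rounds is $\Theta(T_\Gamma)$ for each timing. Furthermore,
$$\frac{\Gamma_{\rm late}}{\Gamma_{\rm early}}=\frac{m(N+k)}{(1+k)(N+m)}=\Theta\Big(1+\frac{\min\{m,N\}}{1+k}\Big).$$
When $\Gamma_{\rm late}\le\min\{1,k\}$, this is also the order of the ratio between the early and late round complexities.

*Proof.* Combine Theorems 1 and 2. For the displayed order, treat $N\ge m$ and $N<m$ separately and use $k\le m$. ∎

For $k\le1$, a late surface has effective SNR of order $\gamma kN^2$, however many devices share it. For $k\ge\min\{m,N\}$, timing affects only constants.

**The rule of [1].** Suppose the RIS is designed for one device, chosen from earlier rounds, using only that device's links and the RIS–PS link. That device has $\mathbb E|h^i|^2\le CN^2$, and every other device has $\mathbb E|h^i|^2\le N+1$. The proof above then gives Theorem 2 with
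$$\Gamma=\gamma kN(N/m+1+k).$$
For $N\ge m^2$, this is smaller than $\Gamma_{\rm late}$ by a factor of order $m$ at every $k$.

**Memory.** Private memory of $B$ bits, written at the end of local training, can be placed in the report. It therefore adds only $O(kB/q)$ to our bound on $\mathbb EW_t$. In contrast, devices that store their whole update can run the late algorithm with early timing, by reporting in one round and transmitting in the next. The separation therefore depends on devices not retaining their updates.

## V. Extensions

### A. Personal RISs

Let $m$ divide $N$, and give each device its own block of $N/m$ elements. We assume no cross-reflections, so the sum in (2) runs only over the block of device $i$.

**Theorem 3.** For personal RISs and either timing, under (3), (5) and (6) with $B\ge B_0$, the minimax number of rounds is $\Theta(T_\Gamma)$ with
$$\Gamma=\Gamma_{\rm pers}=\gamma k(1+k)(N/m)^2 .$$

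*Proof.* The triangle inequality gives $\mathbb E\sup_\theta|h^i|^2\le C(N/m)^2$. Hence $\mathbb E(\sum_{i\in S}|h^i|)^2\le C(N/m)^2\,\mathbb E|S|^2$, and the converse follows as in Theorem 2. Achievability is shown at the end of Appendix A. ∎

A personal surface may be closer to its device and so have a larger $\gamma$. Theorem 3 shows how large this advantage must be when the channel term dominates. It must be of order $m$ to match a shared early surface with the same total number of elements. It must be of order $m^2/(1+k)$ to match a shared late one.

### B. Expected Power Constraint

Reference [1] writes its power constraint in expectation, which permits rare bursts. Proposition 1 also covers this case.

**Corollary 2.** Consider a shared RIS with early timing, where no signal depends on other devices' current reports. Replace (3) by $\mathbb E\|x_t^i\|^2\le P$, conditionally on the instance and the record at the start of the round. Then Theorem 2 holds with $\Gamma=\gamma(1+k)N(N+m)$.

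*Proof.* Condition on the instance, that record and the channels. The variables $\|x_t^i\|\mathbf 1\{i\in S_t\}$ are independent, with second moments at most $P$ and means at most $\sqrt{Pp_\tau}$. The first term of $W_t$ therefore has conditional mean at most $\gamma(1+mp_\tau)\sum_i|h^i|^2$. Apply (7) and conclude as before. ∎

For $N\ge m$ and $k\ge1$, this $\Gamma$ has the order of $\Gamma_{\rm late}$. In that range, late Algorithm 1 obeys the stricter cap (3) and is still, up to a constant, as fast as every protocol covered by Corollary 2.

## VI. Conclusion

For stateless, peak-limited devices with symmetric Rayleigh links, we have determined the high-dimensional round complexity of RIS-assisted non-convex learning when sampling noise dominates heterogeneity. Configuring a shared surface after training saves a factor of up to $\min\{m,N\}$ at low SNR. These are worst-case results, and the hard instance has rare, large stochastic gradients. We have not determined the rates for light-tailed noise, unequal path losses, unrestricted memory, or late timing under an expected power constraint.

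## Appendix A: Proof of Theorem 1

Fix a round and condition on the past. Write $\nabla F=\nabla F(w_t)$, $Q=\epsilon^2+\|\nabla F\|^2$ and $\bar g=\frac1m\sum_i\tilde g_i$.

**Clipping.** We have $r_i^2\le\epsilon^2+4\|g_i\|^2$. Assumptions 2 and 4 and (5) give $\mathbb Er_i^2\le13\sigma^2/\tau+32\|\nabla F\|^2$. Since $k\le m$,
$$\mathbb E\|r\|^2/m^2\le32Q/k. \tag{8}$$

Let $g_i'$ be $g_i$ clipped at $\bar r$. The inequality $(x-a)_+\le x^2/(4a)$ gives $\mathbb E\|g_i-g_i'\|\le G^2/(4\bar r)\le\epsilon/32$. Next,
$$\Big\|\bar g-\frac1m\sum_ig_i'\Big\|\le\delta:=\frac1m\sum_i(r_i-\tilde r_i).$$
If $\kappa=1$, then $\delta=0$. Otherwise the same inequality gives $\delta\le\sqrt\kappa\|r\|/(4m)$, so $\mathbb E\delta^2\le Q/100$ by (8). The $g_i'$ are independent and satisfy $\|g_i'\|\le r_i$. Therefore
$$\|\mathbb E\bar g-\nabla F\|\le\sqrt Q/4,\qquad\mathbb E\|\bar g\|^2\le CQ(1+1/k). \tag{9}$$

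**Skipping.** Given the gradients, $a_\nu$ and $\hat b$ are independent standard complex Gaussian vectors. The event $\mathcal G$ that the round is not skipped is thus independent of the gradients.

Each term of $M$ is below $1/16$ with probability at most $1/8$. By Markov's inequality, $\Pr(M<N/32)\le1/4$ and $\Pr(\|a_\nu\|^2+\|\hat b\|^2>8N)\le1/4$. So $p_0:=\Pr(\mathcal G)\ge1/2$. On $\mathcal G$, we also have $\|\hat b\|^2\ge M^2/\|a_\nu\|^2\ge cN$.

**Mean gains.** Condition further on the gradients, $a_\nu$ and $\hat b$, and assume $\mathcal G$. The matrix $(\hat a_n^i)$ equals $\nu a_\nu^{\mathsf T}+A_\perp$, where $A_\perp$ has independent $\mathcal{CN}(0,I-\nu\nu^{\mathsf T})$ columns. Hence
$$\hat h\sim\mathcal{CN}\big(M\nu,\ \|\hat b\|^2(I-\nu\nu^{\mathsf T})\big),\qquad\mathbb E|\hat h^i|=\mu_i .$$
Jensen's inequality and symmetry give $\mu_i\ge\max\{\nu_iM,\ c\|\hat b\|\sqrt{1-\nu_i^2}\}$. Treating $\nu_i^2\le1/2$ and $\nu_i^2>1/2$ separately, we obtain
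$$\mu_i\ge c(N\nu_i+\sqrt N).$$
For late timing, it follows that $\beta\|r\|\ge c(N+\sqrt{N\kappa})$. For early timing, $\beta\|r\|\ge c\sqrt\kappa\,(N/\sqrt m+\sqrt N)$. In both cases,
$$\gamma k\beta^2\|r\|^2\ge c\Gamma. \tag{10}$$

**Aggregation error.** Keep this conditioning. Put $v_i=\beta\tilde g_i/\mu_i$, $D=\sum_i\|v_i\|^2$ and $U=\sum_i|\hat h^i|v_i$. Then $\mathbb EU=\beta m\bar g$.

By the Gaussian Poincaré inequality, a 1-Lipschitz function of a standard Gaussian vector has variance at most one [15, Thm. 3.20]. Applying this to each coordinate of $U$ gives $\mathbb E\|U-\mathbb EU\|^2\le\|\hat b\|^2D\le 8ND$.

Let $V=\sum_i\varphi_iv_i(\hat a^i)^{\mathsf T}$, and let $\circ$ denote the entrywise product. Expanding (2),
$$y/\sqrt P=\alpha^2U+\alpha\sqrt{1-\alpha^2}\,V(\tilde b\circ\theta)+e+z/\sqrt P,$$
where $e$ collects the terms containing $\tilde a$ or $d$. The last three summands are centered. The contributions of different devices to $e$ are uncorrelated, so $\mathbb E\|e\|^2\le CND$. Also $\mathbb E\|z\|^2/P=1/\gamma$ and $\mathbb E\|V(\tilde b\circ\theta)\|^2=\mathbb E\|V\|_F^2$.

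To bound the last quantity, let $n_0=(\hat b\circ\theta)/\|\hat b\|$ and $\Pi=I-n_0n_0^{\mathsf H}$. Then $Vn_0=U/\|\hat b\|$, and $V\Pi$ has two parts.

- The part from $\nu a_\nu^{\mathsf T}$ has squared norm at most $\|a_\nu\|^2D$, by Cauchy–Schwarz.
- The part from $A_\perp\Pi$ has expected squared norm at most $ND$, because $A_\perp\Pi$ is independent of $A_\perp n_0$ and hence of the $\varphi_i$.

Thus $\mathbb E\|V\|_F^2\le C(\mathbb E\|U\|^2+ND)$. Since $\mu_i^2\ge cN$, we have $ND\le C\beta^2\|r\|^2$. Together with (10), the conditional moments satisfy
$$\mathbb E\hat g=\bar g,\qquad\mathbb E\|\hat g\|^2\le C\Big(\|\bar g\|^2+\frac{\|r\|^2}{m^2}\Big(1+\frac k\Gamma\Big)\Big). \tag{11}$$

**Descent.** Now average over the gradients. By (8), (9) and (11), $\mathbb E[\|\hat g\|^2\mid\mathcal G]\le CQ(1+1/k+1/\Gamma)$. Smoothness and the choice of $\eta$ give
$$\mathbb EF(w_{t+1})\le F(w_t)-p_0\eta\Big(\|\nabla F\|^2-\frac Q4-\frac Q{12}\Big)=F(w_t)-\frac{p_0\eta}{3}\big(2\|\nabla F\|^2-\epsilon^2\big).$$
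Summing over rounds,
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(w_t)\|^2\le\frac{\epsilon^2}2+\frac{3\Delta}{\eta T}.$$
So $T\ge6\Delta/(\eta\epsilon^2)$ suffices. ∎

**Personal RISs.** Co-phase each block to its own estimated channel before training. Set $\varphi_i=1$ and $\mu_i=\pi N/(4m)$, and never skip. The $h^i$ are independent, with mean $\alpha^2\mu_i$ and second moment at most $C\mu_i^2$. Also $\beta\|r\|\ge c\sqrt\kappa\,N/m$. Conditionally on the gradients, (10) and (11) therefore hold with $\Gamma_{\rm pers}$. The descent argument is unchanged. ∎

## Appendix B: The Hard Instance

We use a randomly rotated chain, as in [8], with an oracle that rarely reveals the newest direction, as in [9]. The links alternate between two groups of devices, as in [10], [16].

Over a noisy channel, one more feature is needed. In the usual chain, a weak correlation with one hidden direction unlocks the next, and a weak correlation is cheap to transmit. We confine the links to a thin set, so that unlocking one requires a constant correlation.

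### A. Construction

Split $\mathbb R^q=E_0\oplus E_1$ into orthogonal subspaces of dimension at least $\lfloor q/2\rfloor$. Write $v_s$ for the projection of $v$ onto $E_s$. Let $K\ge2$. Draw $u_1,\dots,u_K$ in order, with $u_j$ uniform among the unit vectors of $E_{j\bmod2}$ orthogonal to its predecessors. Put $\lambda_j=\langle u_j,v\rangle$. All congruences below are modulo 2.

Fix three smooth functions.

- $\chi$ is nonincreasing, equals 1 on $(-\infty,1/4]$, and equals 0 on $[1/2,\infty)$.
- $\Phi\ge0$ is supported in $[-2,3]$, is nondecreasing on $(-\infty,2]$, and has $\Phi'\ge3$ on $[-1,2]$.
- $\rho$ vanishes on $(-\infty,1]$. Its derivative is nonnegative, compactly supported, and at least $5+\|\Phi'\|_\infty$ on $[2,4]$.

Write $\bar\rho=\|\rho'\|_\infty$. Checking the intervals $(-\infty,-1]$, $[-1,2]$ and $[2,4]$ shows that
$$-\lambda+\rho'(\lambda)+\Phi'(\lambda)\ge1\qquad\text{for all }\lambda\le4. \tag{12}$$

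For $R\ge1$, define the links and their cutoffs by
$$\ell_j(v)=\chi\Big(\sum_{l<j}(4-\lambda_l)_+^2\Big)\Phi(\lambda_j),$$
$$D_j(v)=v-\sum_{l\le j}\rho'(\lambda_l)u_l,\qquad\psi_j(v)=\chi\big(\|D_j(v)\|^2/R^2\big).$$

On the support of $\ell_j$, we have $\lambda_j\le3$ and $\lambda_l\ge4-1/\sqrt2>3$ for all $l<j$. The supports of the links are therefore disjoint. The value, gradient and smoothness constant of each link are universally bounded, because the argument of $\chi$ is 2-smooth and has bounded gradient on the support.

The same bounds hold for $\psi_j$, uniformly in $R\ge1$. Indeed, $D_j$ has bounded first and second derivatives, and $\|D_j\|\le R$ on the support of $\psi_j$. Hence, for any index set $I$, the function $\psi_j\sum_{l\in I}\ell_l$ is $C$-smooth, and its gradient norm is at most a constant $C_1$ independent of $R$.

Set $R=2C_1+2$ and $\Lambda=2(\bar\rho+R)\sqrt K$. Define $H$ by $H(0)=0$ and $H'(t)=\min\{t,\Lambda\}$. For $s\in\{0,1\}$ and $0\le j\le K$, let
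$$A_s^j(v)=H(\|v_s\|)-\chi\big(\|v_s\|^2/\Lambda^2\big)\sum_{l\le j,\ l\equiv s}\rho(\lambda_l),$$
$$f_s^j=2A_s^j-2\psi_j\sum_{l\le j,\ l\equiv s}\ell_l .$$
The function $f_s^j$ involves only $u_1,\dots,u_j$. Set $f_s^{-1}=f_s^0$, $f_s=f_s^{K+1}=f_s^K$ and $f=(f_0+f_1)/2$.

Call index $j$ *active* at $v$ if $\lambda_j\ge1$ and $\|v_{j\bmod2}\|\le\Lambda$.

**Lemma 1.** There is a universal constant $C_2$ such that:

(a) $f_s$ is $C_2$-smooth, $\|\nabla f_s\|\le C_2\sqrt K$, and $f(0)-\inf f\le C_2K$;

(b) $\|\nabla f_s\|\le2\|\nabla f\|+C_2$ and $\|\nabla f_s^j-\nabla f_s^{j-1}\|\le C_2$;

(c) if $K$ is not active at $v$, then $\|\nabla f(v)\|\ge1$.

*Proof.* (a) The sum of the $\rho(\lambda_l)$ has value $O(K)$, gradient $O(\sqrt K)$ and Hessian $O(1)$. Its cutoff has gradient $O(1/\Lambda)$ and Hessian $O(1/\Lambda^2)$. The product rule gives the first two claims. Also $f(0)\le0$ and $f\ge-CK$.

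(b) Let $A=A_0^K+A_1^K$, so that $\|\nabla f-\nabla A\|\le C_1$. The gradients of $A_0^K$ and $A_1^K$ are orthogonal. Hence $\|\nabla f_s\|\le2\|\nabla A\|+2C_1\le2\|\nabla f\|+4C_1$. For the second claim, $A_s^j-A_s^{j-1}$ has at most one term, and that term has bounded gradient.

(c) If $\|v_s\|\ge\Lambda/2$ for some $s$, the derivative of $A$ along $v_s/\|v_s\|$ is at least $\Lambda/2-\bar\rho\sqrt K\ge R$. Otherwise $\nabla A=D_K$. So $\|\nabla f\|\ge R/2-C_1=1$, unless $\|v_0\|,\|v_1\|<\Lambda/2$ and $\|D_K\|<R/2$.

In the remaining case, $\psi_K=1$ near $v$ and $\lambda_K<1$. Let $j$ be the first index with $\lambda_j<4$. The $\chi$ factor of $\ell_j$ equals one. Earlier links do not depend on $\lambda_j$, and later links are nondecreasing in it. By (12),
$$-\langle u_j,\nabla f\rangle\ge-\lambda_j+\rho'(\lambda_j)+\Phi'(\lambda_j)\ge1.\qquad∎$$

### B. Oracle

Let $J=J_s(v)$ be the least nonnegative integer of parity $s$ that is at least every active index. For $\xi\sim\mathrm{Bernoulli}(p)$, define
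$$g_s(v,\xi)=\nabla f_s^{J-1}(v)+\frac\xi p\big(\nabla f_s^{J}(v)-\nabla f_s^{J-1}(v)\big). \tag{13}$$

We claim that $\nabla f_s^J(v)=\nabla f_s(v)$. This is immediate for $J\ge K$, so let $J<K$. Inactive indices contribute nothing to $A_s^K$ near $v$. There are two cases for the links.

- If $\|v_0\|$ or $\|v_1\|$ exceeds $\Lambda$, every $\psi_l$ vanishes near $v$.
- Otherwise $\lambda_l<1$ for all $l>J$. Near $v$, we then have $\psi_K=\psi_J$, and the links beyond $J+1$ vanish. Link $J+1$ has the other parity.

This proves the claim. So (13) is unbiased, and by Lemma 1(b) its variance is at most $C_2^2/p$.

For $1\le j<K$, let $P_j$ be the projection orthogonal to $u_1,\dots,u_{j-1}$, and set
$$Z_j=\{v:\ \lambda_j\ge1,\ \|P_jv\|\le R+2\bar\rho\}.$$

We define a *$j$-blind answer* from $v$, $\xi$ and a one-bit *flag*. Compute $J$ from the active indices below $j$, adding $j$ if the flag is set. If $J<j$, return (13). Otherwise return $\nabla f_s^{j-1}(v)$. Given the flag, this uses only $u_1,\dots,u_{j-1}$.

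**Lemma 2.** Suppose that no index above $j$ is active at $v$, and that the flag tells whether $j$ is active. The $j$-blind answer equals $g_s(v,\xi)$ if either (i) $s\equiv j$ and $\xi=0$, or (ii) $s\not\equiv j$ and $v\notin Z_j$.

*Proof.* Only the case $J\ge j$ needs checking. In case (i), $J=j$, and the claim follows from (13).

In case (ii), $J=j+1$, so $j$ is active. Since $v\notin Z_j$, we have $\|P_jv\|>R+2\bar\rho$. Then $\psi_{j-1}$, $\psi_j$ and $\psi_{j+1}$ all vanish near $v$. Index $j$ has the other parity and $j+1$ is inactive, so $A_s^{j-1}=A_s^j=A_s^{j+1}$ near $v$. Thus (13) equals $\nabla f_s^{j-1}(v)$. ∎

## Appendix C: Proof of Proposition 1

Set
$$K=\Big\lfloor\frac{L\Delta}{4C_2^2\epsilon^2}\Big\rfloor,\qquad p=\frac{4C_2^2\epsilon^2}{\sigma^2},\qquad\varsigma=\frac{2C_2\epsilon}L .$$
Device $i$ receives $F_i(w)=2\epsilon\varsigma f_{i\bmod2}(w/\varsigma)$, with oracle $2\epsilon g_{i\bmod2}(w/\varsigma,\xi)$. For small $c_\star$, we have $K\ge2$ and $p\le1$. Lemma 1 gives the initial gap bound and Assumptions 1, 2 and 4. It also gives $\|\nabla F_i\|^2\le L\Delta$, and hence Assumption 3. From now on, we express all points in the units $v=w/\varsigma$.

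Draw $\tau$ coins for each device and round, whether or not they are used. Let $S_t$ contain the devices with at least one coin equal to 1. Then $p_\tau\le\tau p\le Ck/m$, which proves (i).

Let $\omega$ collect all coins, channels, estimates and protocol randomness. We use the cap bound $\Pr(\langle u,v\rangle\ge1)\le e^{-n/(2\|v\|^2)}$ for $u$ uniform on the unit sphere of $\mathbb R^n$ [17, Lemma 2.2]. Given its predecessors, each $u_j$ is uniform on such a sphere with $n\ge q/4$.

**Step 1: An auxiliary run.** We run the protocol in stages $j=1,\dots,K-1$, starting at round $t_0=0$.

Before round $t$ of stage $j$, form a list $\mathcal L_{j,t}$. It contains every point that a device $i\not\equiv j$ would query in this round if it received $j$-blind answers, with its actual coins and any sequence of flags. The list has at most $m2^\tau$ points.

If the list meets $Z_j$, stage $j$ ends at $t_j=t$, and the next stage begins before round $t$ is played. The run stops when stage $K-1$ ends or all $T$ rounds have been played.

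If the list misses $Z_j$, the round is played as follows.

- Devices $i\in S_t$ with $i\equiv j$ are called *informed*. They receive (13), with all indices above $j$ treated as inactive.
- All other devices receive $j$-blind answers with the true flags.

Through the end of stage $j$, this run depends only on $\omega$, the channel noise, and $u_1,\dots,u_j$.

**Step 2: The auxiliary run agrees with the true run.** Fix an index $l$. A query or model $w_t$ belonging to a round of a stage below $l$ is determined without $u_l,\dots,u_K$. So $l$ is active at that point with probability at most $e^{-q/(8\Lambda^2)}$.

There are at most $T(m\tau+1)$ such points, and $\Lambda^2=O(K)$. By a union bound and the assumption on $q$, with probability at least $7/8$ no index above the current stage is active at any of them.

On this event, every answer is the true oracle answer. For informed devices this holds by definition. Uninformed devices of parity $j$ have only zero coins, so Lemma 2(i) applies. The remaining devices query points of $\mathcal L_{j,t}$, which lie outside $Z_j$, so Lemma 2(ii) applies. The two runs therefore agree until the auxiliary one stops.

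**Step 3: Every stage has a cost.** By the cap bound, a point chosen without $u_j$ lies in $Z_j$ with probability at most $e^{-c_2q}$, where $c_2=1/(8(R+2\bar\rho)^2)$. Put $c_0=c_2/8$. Let $\mathcal B_j$ be the event that stage $j$ ends at some $t_j<T$ and, in the auxiliary run,
$$\sum_{t_{j-1}\le t<t_j}W_t\le c_0 .$$
This includes stages of length zero.

Condition on $\omega$, on $u_1,\dots,u_{j-1}$, and on the noise before the stopping time $t_{j-1}$. Then $u_j$ is still uniform, and the later noise is fresh.

Fix a string $\Sigma$ of $m\tau T$ flags and $\lfloor c_0q\rfloor$ report bits. Define the $\Sigma$-run by playing all rounds from $t_{j-1}$ to $T-1$ as in stage $j$, with two changes. The flags are read from $\Sigma$. The reports of informed devices are also read from $\Sigma$, padded with zeros if necessary. In this run,
$$y_t=y_t^0+e_t+z_t,$$
where $e_t$ comes from the informed devices and $y_t^0$ from the others.

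The vector $y_t^0$ and the list $\mathcal L_{j,t}$ are functions of $\Sigma$ and the earlier received signals. The vector $e_t$ is a function of these and $u_j$. Replace $e_t$ by zero from the first round in which $\sum\|e_t\|^2$ would exceed $c_0q\sigma_c^2$.

Let $\mathbb P_u$ be the resulting law of the received signals when $u_j=u$. Let $\mathbb Q$ be their law when every $e_t$ is zero, which does not depend on $u$. Under $\mathbb Q$, the squared likelihood ratio of round $t$ has conditional mean $\exp(2\|e_t\|^2/\sigma_c^2)$. The product of these squared ratios, each divided by its conditional mean, has expectation one. Hence
$$\mathbb E_{\mathbb Q}\big(d\mathbb P_u/d\mathbb Q\big)^2\le e^{2c_0q}.$$

Under $\mathbb Q$, the lists are independent of $u_j$. So some list meets $Z_j$ with probability at most $Tm2^\tau e^{-c_2q}$. By Cauchy–Schwarz, the same event has probability at most $e^{c_0q}(Tm2^\tau e^{-c_2q})^{1/2}$ in the $\Sigma$-run.

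On $\mathcal B_j$, the informed devices send at most $c_0q$ report bits during the stage, and $\sum\|e_t\|^2\le c_0q\sigma_c^2$. The auxiliary run then agrees with some $\Sigma$-run up to the start of round $t_j$. Summing over $\Sigma$,
$$\Pr(\mathcal B_j)\le2^{m\tau T+c_0q}\,e^{c_0q}\big(Tm2^\tau e^{-c_2q}\big)^{1/2}\le4^{m\tau T}e^{-c_2q/4}\le\frac1{8K},$$
where the last inequality uses the assumption on $q$.

**Step 4: Conclusion.** By (1) and Markov's inequality, with probability at least $3/4$ some $w_t$ has $\|\nabla F(w_t)\|<2\epsilon$. With probability at least $1/2$, this happens, the event of Step 2 holds, and no $\mathcal B_j$ occurs.

On that event, stage $K-1$ ends before round $T$. Otherwise index $K$ would be inactive at every $w_t$, and Lemma 1(c) would give $\|\nabla F(w_t)\|\ge2\epsilon$ for all $t$.

Each of the $K-1$ stages then has $\sum W_t>c_0$, and hence $\sum\min\{1,W_t\}\ge c_0$. These rounds are identical in the true run. Therefore
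$$\sum_{t<T}\mathbb E\min\{1,W_t\}\ge\frac{c_0(K-1)}2\ge\frac{cL\Delta}{\epsilon^2}.\qquad∎$$
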